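# A Short Proof of the Generalization Bound for Weighted Joint Distribution Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Turrisi, Flamary, Rakotomamonjy and Pontil bound the target error of a predictor by the Wasserstein distance between a weighted mixture of source samples and a self-labelled target sample. Their proof relies on the Bolley–Guillin–Villani theorem on the convergence of empirical measures. We give a short, self-contained proof that uses neither this convergence nor Kantorovich duality. It rests on two facts: the average of the empirical optimal plan couples the true distributions, and moving one sample point changes the optimal cost only a little. The published statement omits the square roots on the sample sizes, and we show that it is false as printed. We prove the corrected statement for all sample sizes and in every dimension, with a smaller sampling term whose constant is optimal.

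## 1 Introduction

A predictor trained on one distribution is often used on another. Domain adaptation (DA) asks when labelled *source* data and unlabelled *target* data suffice to control the error on the target. In multi-source DA (MSDA) there are several sources, which may be weighted by their relevance.

Optimal transport provides several guarantees of this kind. Redko et al. (2017) and Shen et al. (2018) compare feature distributions. Courty et al. (2017) compare joint feature/label distributions, with predictions standing in for the missing target labels. Turrisi et al. (2022, Theorem 1) extend that bound to a convex combination of sources, and base their method MSDA-WJDOT on it.

These proofs pass from distributions to samples by showing that each empirical measure is close to its law in Wasserstein distance. This is their one difficult step, and it is taken from Bolley et al. (2007).

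**Contributions** We show that the step is unnecessary. The bound only requires that the empirical transport cost is rarely much *smaller* than the true cost, and this follows directly from the linear program that defines it. The resulting proof, given in full in Appendix A, also needs no triangle inequality for the Wasserstein distance, no lemma on mixtures and no union bound over domains. Its ingredients are classical and are credited in Section 3.3. Section 4 shows that the misprint must be corrected and that the corrected bound is sharp.

**Notations** The embedding space $\mathcal G$ is a separable metric space, the label space is $\mathcal Y\subseteq\mathbb R$, and $\mathcal Z=\mathcal G\times\mathcal Y$. All sets and functions are Borel. The loss $L:\mathcal Y^2\to[0,\infty)$ is symmetric, satisfies the triangle inequality, and obeys $|L(y,u)-L(y,v)|\le k|u-v|$. We write $\varepsilon_p(f)=\mathbb E_{(x,y)\sim p}L(y,f(x))$.

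The sources $p_{S,1},\dots,p_{S,J}$ and the target $p_T$ are distributions on $\mathcal Z$. For $\alpha$ in the simplex $\Delta^J$, let $p_S^\alpha=\sum_j\alpha_jp_{S,j}$. Let $p_T^f$ be the law of $(X,f(X))$ for a target feature $X$. We observe $N_j$ points from source $j$ and $N_T$ target features, all independent. Hats denote empirical measures, and $\hat p_S^\alpha=\sum_j\alpha_j\hat p_{S,j}$. Finally,

$$V=\frac1{N_T}+\sum_{j=1}^J\frac{\alpha_j^2}{N_j}.$$

## 2 Optimal Transport and Transport Inequalities

This section fixes the transport cost and the constant $c'$ that appears in the bound.

**Joint Distribution Optimal Transport** Given $\beta>0$ and a symmetric feature cost $d:\mathcal G^2\to[0,\infty)$, put

$$D\big((x,y),(x',y')\big)=\beta\,d(x,x')+L(y,y'),\qquad W_D(p,q)=\inf_{\pi\in\Pi(p,q)}\int D\,\mathrm d\pi,$$

where $\Pi(p,q)$ is the set of couplings of $p$ and $q$.

**The constant $c'$** Turrisi et al. refer to Courty et al. (2017) for $c'$ and for the accompanying conditions. There $c'$ is a constant in Talagrand's inequality $T_1$ (Appendix E of that paper), and the standing assumptions are a compact feature space and a bounded loss. We need only one of the following two conditions.

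- **(C1)** The cost $d$ is a metric, and each $p\in\{p_{S,1},\dots,p_{S,J},p_T^f\}$ satisfies $T_1(c')$, that is, $W_D(q,p)\le\sqrt{2\,\mathrm{KL}(q\|p)/c'}$ for all distributions $q$.
- **(C2)** The cost $D$ is bounded by a constant $B$, and $c'=4/B^2$.

Condition (C1) allows unbounded features and losses. Condition (C2) covers the squared Euclidean feature cost under the standing assumptions above.

Put $\rho=D$ under (C1) and $\rho\equiv B$ under (C2). We use the conditions only through the following consequence. If $p$ is one of the $J+1$ distributions above, and $F$ is bounded with $|F(z)-F(z')|\le b\,\rho(z,z')$, then for all $q$

$$\mathbb E_qF-\mathbb E_pF\le b\sqrt{2\,\mathrm{KL}(q\|p)/c'}.\tag{1}$$

Under (C1), integrate $F(z)-F(z')\le bD(z,z')$ against the couplings of $q$ and $p$. Under (C2), the left side is at most $bB\sup_A|q(A)-p(A)|$, and Pinsker's inequality bounds the supremum by $\sqrt{\mathrm{KL}(q\|p)/2}$.

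## 3 The Multi-source Bound via Averaged Transport Plans

We state the bound, compare it with the published statement, and then discuss earlier proofs.

### 3.1 Generalization Bound

The samples enter only through a one-sided estimate.

**Lemma 1.** *Fix $f$, $\alpha$ and $\beta$, and assume (C1) or (C2). For every $\eta\in(0,1)$, with probability at least $1-\eta$,*

$$W_D(p_S^\alpha,p_T^f)\le W_D(\hat p_S^\alpha,\hat p_T^f)+\sqrt{\frac{2V}{c'}\log\frac1\eta}.$$

The remaining hypotheses are those of Turrisi et al. The first is the Probabilistic Transfer Lipschitzness (PTL) of Courty et al.

**Definition 1 (PTL property).** Let $\phi:\mathbb R\to[0,1]$. A function $h:\mathcal G\to\mathcal Y$ has the PTL property with respect to a coupling $\pi$ if the two features $X,X'$ of a pair drawn from $\pi$ satisfy

$$\mathbb P\big[\,|h(X)-h(X')|>\lambda\,d(X,X')\,\big]\le\phi(\lambda)\qquad\text{for all }\lambda>0.$$

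**Definition 2 (Similarity measure).** Let $\mathcal H$ be a class of $M$-Lipschitz functions $h:\mathcal G\to\mathcal Y$ with $|h(x)-h(x')|\le M$ for all $x,x'$. Set

$$\Lambda(p_S^\alpha,p_T)=\min_{h\in\mathcal H}\big[\varepsilon_{p_S^\alpha}(h)+\varepsilon_{p_T}(h)\big],$$

and let $f^*$ be a minimizer.

**Theorem 1.** *Fix $f\in\mathcal H$, $\alpha\in\Delta^J$ and $\lambda>0$, and take $\beta=k\lambda$. Assume (C1) or (C2), and suppose that $f^*$ has the PTL property with respect to an optimal coupling $\pi^*$ for $W_D(p_S^\alpha,p_T^f)$. Then for all sample sizes and every $\eta\in(0,1)$, with probability at least $1-\eta$,*

$$\varepsilon_{p_T}(f)\le W_D(\hat p_S^\alpha,\hat p_T^f)+\sqrt{\frac{2V}{c'}\log\frac1\eta}+\Lambda(p_S^\alpha,p_T)+kM\phi(\lambda).\tag{2}$$

The sampling term reflects the benefit of pooling. With $J$ equally weighted sources of size $N$, the sources contribute $1/(JN)$ to $V$.

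### 3.2 Relation to the Published Statement

Theorem 1 of Turrisi et al. is (2) with the sampling term

$$\sqrt{\frac2{c'}\log\frac2\eta}\;\Big(\frac1{N_T}+\sum_j\frac{\alpha_j}{N_j}\Big).\tag{3}$$

Section 4 shows that this version fails for every $c'$ that is independent of the sample sizes. The theorem of Courty et al. that it extends, and the concentration inequality cited in its proof, indicate that the intended term is

$$\sqrt{\frac2{c'}\log\frac2\eta}\;\Big(\frac1{\sqrt{N_T}}+\sum_j\frac{\alpha_j}{\sqrt{N_j}}\Big).\tag{4}$$

Theorem 1 implies the bound with (4), because $\sqrt V\le N_T^{-1/2}+\sum_j\alpha_jN_j^{-1/2}$. One could instead repair (3) by extending the radical over the parenthesis, which amounts to letting $c'$ depend on the sample sizes. Theorem 1 implies that version too, because $\alpha_j^2\le\alpha_j$.

We have made explicit three conventions of the published proof. The predictor and the weights are fixed before sampling. The PTL property refers to the optimal coupling. The same $d$ occurs in the PTL property and in $D$.

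### 3.3 Related work

**Proofs through convergence of empirical measures** Turrisi et al., following Courty et al., use the triangle inequality for $W_D$ and a convexity lemma to reduce the problem to bounding $W_D(\hat p,p)$ in each domain. They then invoke Theorem 1.1 of Bolley et al. (2007). The proof of that theorem truncates the measure, covers a space of probability measures by small balls and applies a Sanov-type estimate.

In dimension $r$, that theorem controls a deviation $t$ when $N\ge N_0\max(t^{-(r'+2)},1)$, where $r'>r$. For fixed $\eta$, the term (4) calls for $t$ of order $N^{-1/2}$, so the requirement fails for large $N$. A better estimate of $W_D(\hat p,p)$ would not help. For $r\ge3$, every $N$-point measure is at $W_1$ distance at least $N^{-1/r}/(108r)$ from the uniform law on $[0,1]^r$ (Chewi et al., 2024, Theorem 2.14). Lemma 1 replaces this whole part of the argument and has no condition on the sample sizes.

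**Proofs through duality** The closest alternative we know is that of Chen and Marchand (2023), who also avoid the triangle inequality and obtain the same factor $V$. They use Kantorovich–Rubinstein duality and assume that the dual supremum is attained in a parametrized sub-Gaussian class. Their conclusion is different: it bounds the expected generalization gap of a learning algorithm through mutual information.

**Origin of the ingredients** The upward bias of the empirical transport cost is well known. Papp and Sherlock (2022) prove it, and they also combine bounds in expectation with concentration. Fatras et al. (2020, Proposition 1) observe that averaging minibatch plans gives an admissible plan.

Concentration of empirical Wasserstein distances about their mean appears in Boissard (2011), Weed and Bach (2019) and Niles-Weed and Rigollet (2022). Our inequality (6) is one direction of the theorem of Bobkov and Götze (1999), iterated as in McDiarmid (1989); see also Djellout et al. (2004) and Kontorovich (2014). Section A.2 condenses the population argument of Courty et al.

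What we add is the observation that these elementary arguments, which we prove directly, give the whole theorem.

## 4 Examples

In all examples $\mathcal Y=[0,1]$, $L(y,y')=|y-y'|$ and $k=M=1$. The space $\mathcal G$ is finite with $d(x,x')=\mathbf 1_{x\ne x'}$, and $\mathcal H$ consists of all functions $\mathcal G\to[0,1]$. Every target label is $0$. The minimizer will be $f^*\equiv0$, which has the PTL property with $\phi\equiv0$ for every coupling.

**The printed rate fails** Let $\mathcal G$ be a single point, and let the labels of each source be uniform on $\{0,1\}$. Both (C1) and (C2) hold with $c'=4$. The constant predictor $u$ has source error $1/2$ and target error $u$, so $\Lambda=1/2$.

Take $f\equiv1$, and let $\bar Y_j$ be the mean label in the $j$-th source sample. Then $\varepsilon_{p_T}(f)=1$ and $W_D(\hat p_S^\alpha,\hat p_T^f)=1-\sum_j\alpha_j\bar Y_j$. The bound with sampling term $t$ therefore holds exactly when

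$$\sum_j\alpha_j\bar Y_j\le\tfrac12+t.$$

Let $J=1$ and $N_1=N_T=N$. For any fixed $c'$ and $\eta$, the term (3) is $O(1/N)$. By the central limit theorem, the probability of the event above tends to $1/2$. So for each $\eta<1/2$ the printed statement is false for large $N$.

**The constant is optimal** In the same example take $N_1=N$ and $N_T=N^2$, and multiply the sampling term of (2) by $\theta\in(0,1)$. The failure probability tends to $\mathbb P\big[\xi>\theta\sqrt{2\log(1/\eta)}\big]$, where $\xi$ is standard normal. As $\eta\to0$ this limit is $\eta^{\theta^2+o(1)}$, which exceeds $\eta$.

**The weights must be fixed** In the same example take $J=4^N$ and $N_j=N_T=N$. With probability tending to one, some source sample contains only the label $1$. Putting all the weight on it violates (2) for large $N$. Thus neither (2) nor its version with (4) holds simultaneously for all $\alpha$.

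**The predictor must be fixed** Let $J=1$, $N_1=N_T=N$ and $|\mathcal G|=4N$. Give both domains uniform features and the label $0$, so that $\Lambda=0$. With $\lambda=1/2$, condition (C2) holds with $c'=16/9$.

Let $f$ be the indicator of the points absent from the target sample. Then $\varepsilon_{p_T}(f)\ge3/4$, while the empirical transport cost is at most $1/2$. Thus, for large $N$, neither bound holds simultaneously for all $f$. The lack of uniformity was already raised in the public reviews of Courty et al. (2017).

## 5 Conclusion

The MSDA-WJDOT bound, with its square roots restored, follows from averaging the empirical optimal plan and estimating one exponential moment. The empirical measures need not be close to their laws, so no dimension-dependent rate or minimum sample size appears. A guarantee for the learned pair $(f,\alpha)$ is a separate question, and Section 4 shows that it requires an additional complexity term.

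## References

- S. Bobkov and F. Götze (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.* 163.
- E. Boissard (2011). Simple bounds for the convergence of empirical and occupation measures in 1-Wasserstein distance. *Electron. J. Probab.* 16.
- F. Bolley, A. Guillin and C. Villani (2007). Quantitative concentration inequalities for empirical measures on non-compact spaces. *Probab. Theory Related Fields* 137.
- Q. Chen and M. Marchand (2023). Algorithm-dependent bounds for representation learning of multi-source domain adaptation. *AISTATS*. arXiv:2304.02064.
- S. Chewi, J. Niles-Weed and P. Rigollet (2024). *Statistical Optimal Transport*. arXiv:2407.18163.
- N. Courty, R. Flamary, A. Habrard and A. Rakotomamonjy (2017). Joint distribution optimal transportation for domain adaptation. *NIPS*. arXiv:1705.08848.
- H. Djellout, A. Guillin and L. Wu (2004). Transportation cost-information inequalities and applications to random dynamical systems and diffusions. *Ann. Probab.* 32.
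- K. Fatras, Y. Zine, R. Flamary, R. Gribonval and N. Courty (2020). Learning with minibatch Wasserstein: asymptotic and gradient properties. *AISTATS*. arXiv:1910.04091.
- A. Kontorovich (2014). Concentration in unbounded metric spaces and algorithmic stability. *ICML*. arXiv:1309.1007.
- C. McDiarmid (1989). On the method of bounded differences. *Surveys in Combinatorics*.
- J. Niles-Weed and P. Rigollet (2022). Estimation of Wasserstein distances in the spiked transport model. *Bernoulli* 28.
- T. Papp and C. Sherlock (2022). Centered plug-in estimation of Wasserstein distances. arXiv:2203.11627.
- I. Redko, A. Habrard and M. Sebban (2017). Theoretical analysis of domain adaptation with optimal transport. *ECML PKDD*. arXiv:1610.04420.
- J. Shen, Y. Qu, W. Zhang and Y. Yu (2018). Wasserstein distance guided representation learning for domain adaptation. *AAAI*. arXiv:1707.01217.
- R. Turrisi, R. Flamary, A. Rakotomamonjy and M. Pontil (2022). Multi-source domain adaptation via weighted joint distributions optimal transport. *UAI*. arXiv:2006.12938.
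- J. Weed and F. Bach (2019). Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli* 25.

# Supplementary Material

## A Proofs

Write $W=W_D(p_S^\alpha,p_T^f)$ and $\widehat W=W_D(\hat p_S^\alpha,\hat p_T^f)$.

### A.1 Proof of Lemma 1

List the source points as $Z_1,\dots,Z_m$ and the self-labelled target points as $Z_{m+1},\dots,Z_n$. The mass $a_i$ of $Z_i$ is $\alpha_j/N_j$ in source $j$ and $1/N_T$ in the target, so $\sum_ia_i^2=V$. We have

$$\widehat W=\min_{\gamma\in\Gamma}\sum_{i\le m<l}\gamma_{il}\,D(Z_i,Z_l),\tag{5}$$

where $\Gamma$ is the polytope of nonnegative matrices with row sums $a_i$ and column sums $a_l$. This polytope does not depend on the sample.

**The mean.** Let $\hat\gamma$ be the first optimal vertex in a fixed ordering of the vertices of $\Gamma$, which is a measurable choice. The measure $\mathbb E\sum_{i,l}\hat\gamma_{il}\,\delta_{(Z_i,Z_l)}$ has marginals $\sum_{i\le m}a_i\,\mathrm{Law}(Z_i)=p_S^\alpha$ and $\sum_{l>m}a_l\,\mathrm{Law}(Z_l)=p_T^f$. Its cost is $\mathbb E\widehat W$. Hence $W\le\mathbb E\widehat W$.

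**An exponential moment.** Let $F:\mathcal Z^n\to\mathbb R$ be bounded, and suppose that it changes by at most $b_i\,\rho(z_i,z_i')$ when $z_i$ is replaced by $z_i'$. We claim that, for $F$ evaluated at $(Z_1,\dots,Z_n)$,

$$\log\mathbb Ee^F\le\mathbb EF+\frac1{2c'}\sum_ib_i^2.\tag{6}$$

For a single variable with law $p$, put $\mathrm dq=e^F\mathrm dp/\mathbb E_pe^F$ and $K=\mathrm{KL}(q\|p)=\mathbb E_qF-\log\mathbb E_pe^F$. By (1),

$$\log\mathbb E_pe^F-\mathbb E_pF=\mathbb E_qF-\mathbb E_pF-K\le b\sqrt{2K/c'}-K\le\frac{b^2}{2c'}.$$

For $n$ variables, apply this to $Z_n$ with the others held fixed. The average of $F$ over $Z_n$ satisfies the hypothesis with $b_1,\dots,b_{n-1}$, so (6) follows by induction.

**The lower tail.** Replacing $z_i$ by $z_i'$ changes each cost $D(z_i,\cdot)$ by at most $\rho(z_i,z_i')$. This is the triangle inequality for $D$ under (C1), and it follows from $0\le D\le B$ under (C2). Every sum in (5), and hence their minimum, therefore changes by at most $a_i\,\rho(z_i,z_i')$.

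For $s,R>0$, apply (6) to $F=-s\min(\widehat W,R)\ge-s\widehat W$ with $b_i=sa_i$. Letting $R\to\infty$ and using $\mathbb E\widehat W\ge W$ gives

$$\mathbb Ee^{-s\widehat W}\le\exp\Big(-sW+\frac{s^2V}{2c'}\Big).$$

The left side is positive, so $W$ is finite. For $t>0$, Markov's inequality with $s=c't/V$ yields

$$\mathbb P\big[\widehat W<W-t\big]\le e^{-c't^2/(2V)}.$$

The right side equals $\eta$ when $t=\sqrt{(2V/c')\log(1/\eta)}$. ∎

### A.2 Proof of Theorem 1

Draw $Z=(X,Y)$ and $Z'=(X',f(X'))$ jointly from $\pi^*$. Let $A$ be the event $|f^*(X)-f^*(X')|>\lambda\,d(X,X')$, so that $\mathbb P[A]\le\phi(\lambda)$. Since $\beta=k\lambda$ and the values of $f^*$ differ by at most $M$, we have $k|f^*(X)-f^*(X')|\le\beta\,d(X,X')+kM\mathbf 1_A$. The assumptions on $L$ then give

$$
\begin{aligned}
L\big(f^*(X'),f(X')\big)&\le L\big(Y,f^*(X')\big)+L\big(Y,f(X')\big)\\
&\le L\big(Y,f^*(X)\big)+k\,|f^*(X)-f^*(X')|+L\big(Y,f(X')\big)\\
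&\le L\big(Y,f^*(X)\big)+D(Z,Z')+kM\,\mathbf 1_A .
\end{aligned}
$$

Here $Z\sim p_S^\alpha$, the variable $X'$ is distributed as a target feature, and $\mathbb ED(Z,Z')=W$. By the triangle inequality for $L$ and the display above,

$$\varepsilon_{p_T}(f)\le\varepsilon_{p_T}(f^*)+\mathbb EL\big(f^*(X'),f(X')\big)\le\Lambda(p_S^\alpha,p_T)+W+kM\phi(\lambda).$$

Bounding $W$ by Lemma 1 proves (2). ∎
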